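# MORE CANDIDATES, FLATTER PREDICTIONS: A SHARP SQUARE-ROOT LAW FOR COMPARISON FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A world model can be trained on the answers of an oracle that names the sampled candidate nearest to the real outcome. Anonymous (2027) computed the biased law that Bradley–Terry (BT) training fits to such answers, assuming one deterministic bank of candidates that contains every outcome. In practice, banks are random, omit outcomes, and may be drawn from the model being trained. What does BT fit then? We extend the multiplicity formula to model-sampled banks, for every outcome law and every distance. With $n$ outcomes, $K$ candidates and batch size $B$, every stationary model is within total variation $30(n/(K-1)+1/B)$ of the normalized **square root** of the true law. A lower bound matches this rate up to a universal constant for all $n$, $K$ and $B$. We also identify the many-candidate limit at each fixed batch size. Finally, among all finitely supported bank laws that connect the outcomes, we characterize those under which BT always recovers the truth. Equal multiplicities are not enough.

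## 1 INTRODUCTION

Comparisons can supervise a world model without showing it the next state. In RENEW (Bhamidipaty et al., 2026), the model proposes a bank of possible futures, a judge selects one, and the BT loss (Bradley & Terry, 1952) moves probability toward the selection.

Anonymous (2027) showed that this rule is biased even with an exact judge. Their main theorem assumes that every bank holds exactly $m_i\ge1$ copies of each outcome $i$. If $p$ is the true law, the fitted law is then

$$r_i^\star\propto p_ih_i/m_i, \tag{1}$$

where $h_i$ accounts for batch normalization. With at least three outcomes, $r^\star=p$ exactly when the $m_i$ are equal. For banks sampled from the model, they solve a symmetric example with three outcomes.

> **Research Question**
>
> Which law does BT fit when banks are random and incomplete, and when is that law the truth?

Two obstacles separate this question from (1). When the true outcome is missing from the bank, its win goes to another outcome, so the geometry enters the loss. When the model samples its own bank, an underestimated outcome also gets fewer chances to win, so the error could sustain itself. We control both effects without assumptions on the geometry and without a lower bound on the outcome probabilities. We make three contributions.

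- We prove that (1) extends to model-sampled banks with error $9n/(K-1)$, and we deduce the square-root law (Theorem 4.1).
- We prove that the error in the square-root law has the optimal order in $n$, $K$ and $B$ jointly (Theorem 4.2).
- We extend the equal-multiplicity criterion to a necessary and sufficient condition for random, incomplete banks (Theorem 4.5).

## 2 RELATED WORK

**World models trained on comparisons.** We adopt the framework of Anonymous (2027), whose Theorems 4.1 and 4.2 are the closest earlier results. Shi et al. (2026) compute the BT optimum for pairs from a fixed candidate law and show experimentally that training approaches it. They observe that an outcome of probability zero can win comparisons and so receive mass. That observation underlies the necessity of our coverage condition. For uniformly drawn pairs, Siththaranjan et al. (2024) show that BT under hidden context orders alternatives by Borda count.

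**Sampling bias.** Uncorrected negative sampling learns a density ratio (Gutmann & Hyvärinen, 2012; Ma & Collins, 2018), as does BT when winners and losers are independent (Pukdee et al., 2026). Kamigaito & Hayashi (2021) analyze negative sampling with the model itself as the noise law. The exponent $1/2$ can be guessed from this literature by solving $r\propto p/r$, and we do not claim that guess as new. Under nearest-candidate feedback, however, winners and losers are dependent, and winners do not follow $p$. Our results determine when the guess holds uniformly and how large its error is. Calandriello et al. (2024) and Chen et al. (2026) study on-policy preference optimization with pairs, whereas we allow banks of any size.

## 3 PROBLEM SETUP

**Outcomes and predictions.** The outcome $Y\in\{1,\dots,n\}$, with $n\ge2$, has a full-support law $p$. The model predicts $r=\mathrm{softmax}(z)$ with free logits $z$. We write $\mathrm{TV}(r,s)=\frac12\sum_i|r_i-s_i|$.

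**Feedback.** A *distance* is any function with $d(y,y)<d(i,y)$ for $i\ne y$. A bank $C$ is a multiset, independent of $Y$, with $m_i$ copies of outcome $i$. A query is *valid* if $C$ has at least two distinct outcomes and exactly one of them minimizes $d(\cdot,Y)$. That outcome is the winner $W$. It is compared with every copy of every other outcome, giving $V=|C|-m_W$ comparisons. An invalid query has no winner and has $V=0$. A query is *covered* if $m_Y>0$.

**Pairwise loss.** A batch has $B$ independent contexts. If $i$ beats $j$ a total of $N_{bij}$ times in context $b$, the loss is

$$L_B(z)=\frac{\sum_b\sum_{i\ne j}N_{bij}\log(1+e^{z_j-z_i})}{\sum_bV_b+\epsilon},\qquad\epsilon\ge0.$$

A batch without comparisons has loss zero. Put

$$T=\epsilon+V_2+\dots+V_B,\qquad \eta(v)=\mathbb E\frac1{v+T}\quad(v\ge1).$$

By exchangeability, the expected weight of "$i$ beats $j$" and the expected negative gradient are

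$$A_{ij}=B\,\mathbb E\big[\mathbf 1\{W=i\}\,m_j\,\eta(|C|-m_i)\big],\qquad F_i(r)=\sum_{j\ne i}\frac{A_{ij}r_j-A_{ji}r_i}{r_i+r_j}. \tag{2}$$

**Model-sampled banks.** Here $C$ consists of $K\ge2$ independent draws from $r$. The update treats the draws as constants, as in RENEW. A full-support law $r$ is *stationary* if $F(r)=0$ when the weights $A_{ij}$ are computed from banks drawn from $r$. Throughout,

$$k=K-1,\qquad\theta=\frac nk,\qquad h_i=\frac{\mathbb E\,\eta(K-M_i)}{\eta(K)},\quad M_i\sim\mathrm{Bin}(k,r_i).$$

Up to a common factor, $h_i$ is the normalization factor in (1), with a random multiplicity in place of $m_i$. Define two laws by

$$t_i=\frac{\sqrt{p_ih_i}}{\sum_j\sqrt{p_jh_j}},\qquad s_i=\frac{\sqrt{p_i}}{\sum_j\sqrt{p_j}}.$$

The law $t$ depends on $r$. The equation $r=t$ is (1) with $m_i$ replaced by its mean $Kr_i$. The *square-root law* $s$ depends only on $p$.

## 4 WHAT BRADLEY–TERRY FITS FROM RANDOM BANKS

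> **Key Findings**
>
> - **Where can training on the model's own samples settle?** Only near the square-root law, once $K/n$ and $B$ are large (Section 4.1).
> - **How wrong can that law be?** An almost certain outcome can receive almost no probability (Section 4.2).
> - **Which fixed bank laws are always unbiased?** Exactly those that cover every valid query and match multiplicities (Section 4.3).

### 4.1 Sampled Banks: BT Fits the Square Root of the Truth

Our main theorem locates all stationary laws at once.

**Theorem 4.1 (Square-root law).** *For every $n\ge2$, $K\ge2$, $B\ge1$, $\epsilon\ge0$, distance $d$ and full-support $p$, a stationary law exists. Every stationary law $r$ satisfies*

$$\text{(a)}\quad \mathrm{TV}(r,t)\le\frac{9n}{K-1},\qquad\qquad\text{(b)}\quad\mathrm{TV}(r,s)\le30\Big(\frac n{K-1}+\frac1B\Big).$$

*(Proof in Sections A.1–A.4.)*

Part (a) carries the multiplicity formula over to sampled banks at every batch size. Part (b) makes its solution explicit. Neither part requires banks to contain every outcome, even with high probability. When $K$ is a fixed multiple of a large $n$, a typical bank misses a constant fraction of the outcomes.

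Both error terms are necessary. Call outcome 1 a *hub* if $d(1,y)\le d(j,y)$ for all distinct $j,y\ge2$. One-hot codewords under Euclidean distance have a hub. So do the codewords $0,2e_2,\dots,ne_n$, which produce no ties.

**Theorem 4.2 (Matching lower bound).** *Let $n\ge2$, $K\ge2$, $B\ge1$ and $0\le\epsilon\le1$, and let $d$ have a hub. There is a full-support $p$ for which every stationary law satisfies*

$$\mathrm{TV}(r,s)\ge\frac1{150}\min\Big\{1,\ \frac n{K-1}+\frac1B\Big\}.$$

*(Proof in Section A.5.)*

For $\epsilon\le1$, the worst-case error is therefore $\Theta(\min\{1,n/K+1/B\})$. It tends to zero if and only if $K/n\to\infty$ and $B\to\infty$. At a fixed batch size, the geometry still disappears in the limit, but the normalization remains.

**Proposition 4.3 (Fixed batch size).** *Fix $n,d,p,B,\epsilon$. Exactly one full-support law $r^{(B)}$ solves*

$$r_i^2\propto p_iH_i(r),\qquad H_i(r)=\mathbb E\Big[\Big(1-r_i+\sum_{b=2}^B(1-r_{Y_b})\Big)^{-1}\Big], \tag{3}$$

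*where the $Y_b\sim p$ are independent. Every sequence of stationary laws with $K\to\infty$ converges to $r^{(B)}$. For $n\ge3$, $r^{(B)}=p$ if and only if $p$ is uniform. (Proof in Section A.6.)*

For single-context batches, (3) reads $r_i^2(1-r_i)\propto p_i$.

### 4.2 Predictions: The Bias Can Be Almost Total

The square root gives a long tail of rare outcomes far more than its share.

**Corollary 4.4 (Near-maximal error).** *Let $n\ge3$ and $\delta=(n-1)^{-1/3}$. Let $p_1=1-\delta$, with the remaining mass spread evenly. For every distance, every stationary law has $r_1\le\delta+30(\theta+1/B)$.*

*Proof.* Here $s_1\le1/\sqrt{\delta(n-1)}=\delta$. Apply Theorem 4.1(b). □

Thus $\mathrm{TV}(r,p)$ can be arbitrarily close to one. The direction of the bias can also reverse as banks grow. For $p=(a,1-2a,a)$ on a line, Anonymous (2027) shows that two candidates overstate the center, which favors the risky action in their control task. When $a<1/3$, the square-root law understates the center. Every stationary law then does so as well, once $K$ and $B$ are large.

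### 4.3 Fixed Bank Laws: Equal Multiplicities Are Not Enough

Now draw banks from a fixed law $\nu$ with finite support. Their sizes, supports and multiplicities may all vary. Assume that the graph joining outcomes that can share a bank is connected. The expected loss then has a unique minimizer $r^\star$, characterized by $F(r^\star)=0$ (Anonymous, 2027, Proposition A.2). Define

$$\alpha_{ij}(v)=\mathbb E\big[m_j\,\mathbf 1\{m_i>0,\ |C|-m_i=v\}\big],$$

and consider two conditions, neither of which involves $p$.

- **Coverage.** For every bank in the support of $\nu$, every valid query is covered.
- **Matching.** $\alpha_{ij}(v)=\alpha_{ji}(v)$ for all $i\ne j$ and $v\ge1$.

**Theorem 4.5 (Exact recovery criterion).** *Let $n\ge3$ and $\epsilon\ge0$. Then $r^\star=p$ for all full-support $p$ and all $B$ if and only if coverage and matching both hold. If coverage fails, then for every $B$, $r^\star\ne p$ for Lebesgue-almost every $p$. If only matching fails, the same is true for every sufficiently large $B$. (Proof in Section B.)*

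For a deterministic bank containing every outcome, coverage is automatic and matching means equal multiplicities. This is the criterion of Anonymous (2027).

Their Balanced BT gives all distinct candidates in a bank the same multiplicity, so it always satisfies matching. If $d$ has no ties, however, coverage requires every bank with two distinct outcomes to contain all $n$. Balanced BT with fewer than $n$ distinct candidates is therefore biased for almost every truth. A similar statement holds for model-sampled banks of any size.

**Proposition 4.6 (Bias at every bank size).** *Suppose $d(i,y)<d(j,y)$ for some three distinct outcomes $i,j,y$. For every $K$, $B$ and $\epsilon$, the true law is non-stationary for almost every $p$. (Proof in Section A.1.)*

## 5 COMPARISON WITH REPORTED SIMULATIONS

We ran no new experiments. Anonymous (2027, Section B.4) simulates the update with $p=(a,1-2a,a)$, $K=8$ and $B=16$. Our constants are too large to give a guarantee at these sizes, so the comparison below is only illustrative.

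| True endpoint mass $a$ | 0.1 | 0.2 | 0.3 |
|---|---|---|---|
| Reported fit | 0.186 | 0.257 | 0.311 |
| Square-root law | 0.207 | 0.268 | 0.317 |

> **Takeaway**
>
> In these three runs, the fitted law is already closer to the square-root law than to the truth.

## 6 CONCLUSION

The multiplicity bias extends to random, incomplete banks. When the model supplies its own candidates, the bias becomes a square-root law whose worst-case error has order $\min\{1,n/K+1/B\}$. Under a fixed bank law, recovery requires coverage as well as matched multiplicities.

Our results concern the expected update with free logits. For model-sampled banks at finite $K$, we locate all stationary laws but prove neither uniqueness nor convergence of training. When $K$ is much smaller than $n$, Theorem 4.2 rules out a uniform square-root approximation, while Theorem 4.5 and Proposition 4.6 still establish bias.

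## A PROOFS FOR MODEL-SAMPLED BANKS

We repeatedly use the elementary bound

$$\mathbb E\frac1{1+\mathrm{Bin}(N,q)}=\frac{1-(1-q)^{N+1}}{(N+1)q}\le\frac1{(N+1)q}. \tag{4}$$

For $0\le m\le k$, put $w(m)=\eta(K-m)/\eta(K)$. Since $T\ge0$, we have $1=w(0)\le w(m)\le K/(K-m)$. If $M\sim\mathrm{Bin}(k,\rho)$, then $K-M$ is distributed as $1+\mathrm{Bin}(k,1-\rho)$, so (4) gives

$$1\le\mathbb E\,w(M)\le\frac1{1-\rho}.\qquad\text{In particular,}\quad1\le h_i\le\frac1{1-r_i}. \tag{5}$$

We also define

$$b_i=\mathbb E[\mathbf 1\{M_i>0\}w(M_i)]=h_i-(1-r_i)^k,\qquad u=\sum_yp_y(1-r_y)^k.$$

### A.1 Existence and Generic Bias

Each $\eta(v)$ with $1\le v\le K$ is a polynomial in $(r,p)$ and is at least $1/(BK+\epsilon)$. Every bank contributing to $A_{ij}$ contains both $i$ and $j$. Hence $A_{ij}=r_ir_ja_{ij}$, where $a_{ij}$ is a polynomial in $(r,p)$ that is nonnegative on the closed simplices. The functions

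$$f_i(r)=\frac{F_i(r)}{r_i}=\sum_{j\ne i}\frac{a_{ij}r_j^2-a_{ji}r_ir_j}{r_i+r_j}$$

extend continuously to the closed simplex, with a summand set to zero when $r_i=r_j=0$. They satisfy $\sum_ir_if_i=0$.

If $r_i=0$, then $f_i=\sum_{j\ne i}a_{ij}r_j$. The bank with one copy of $i$ and $k$ copies of $j$, together with $Y=i$, gives

$$a_{ij}\ge BKk\,\eta(k)\,p_i\,r_j^{k-1}.$$

So $f_i>0$ whenever $r_i=0$.

We use the map of Nash (1951). Write $f^+$ for the coordinatewise positive part. By Brouwer's theorem, $r\mapsto(r+f^+)/(1+\sum_jf_j^+)$ has a fixed point, at which $f^+=r\sum_jf_j^+$. Taking the inner product with $f$ gives $\sum_i(f_i^+)^2=0$. Thus $f\le0$, which forces $r$ to have full support. Now $\sum_ir_if_i=0$ gives $f=0$, so $r$ is stationary.

**Proof of Proposition 4.6.** Evaluated at $r=p$, the function $f_i$ is rational in $p$. Let $p$ tend to the uniform law on the outcomes other than $i$. The same bank as above, now with $Y=y$, is won by $i$ and shows that $a_{ij}$ has a positive limit. Therefore $f_i$ has a positive limit. A rational function that is not identically zero vanishes only on a null set. □

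### A.2 Removing the Geometry

**Lemma A.1.** *For $i\ne j$,*

$$A_{ij}=BK\eta(K)\,r_j\,(p_ib_i+e_{ij}),$$

*where $e_{ij}\ge0$ and, for every $j$,*

$$\sum_{i\ne j}e_{ij}\frac{r_j}{r_i+r_j}\le2u.$$

*If outcome 1 is a hub, then $e_{i1}=0$ for all $i\ne1$.*

*Proof.* Write $m_j$ as a sum of indicators over the $K$ slots. By exchangeability,

$$A_{ij}=BK\eta(K)\,r_j\,\mathbb E\big[\mathbf 1\{W=i\}w(M_i)\mid\text{slot 1 holds }j\big],$$

where $M_i$ counts $i$ in the other $k$ slots. The case $Y=j$ contributes nothing to the expectation, and $Y=i$ contributes $p_ib_i$. Let $e_{ij}$ be the contribution of $Y\notin\{i,j\}$. If $j$ is a hub, $i$ cannot win in this last case, so $e_{ij}=0$.

Fix $j$ and $y\ne j$. When $Y=y$, an outcome other than $y$ can win only if $M_y=0$. Condition on $\{Y=y,M_y=0\}$, an event of probability $p_y(1-r_y)^k$. For $i\notin\{j,y\}$, we then have $M_i\sim\mathrm{Bin}(k,\rho_i)$ with $\rho_i=r_i/(1-r_y)$. Since $r_i+r_j\le1-r_y$, we also have $r_j/(r_i+r_j)\le1-\rho_i$.

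Use $\mathbf 1\{W=i\}w\le\mathbf 1\{W=i\}+w-1$ and (5). Under this conditioning,

$$\sum_{i\notin\{j,y\}}\frac{r_j}{r_i+r_j}\,\mathbb E[\mathbf 1\{W=i\}w(M_i)]\le1+\sum_{i\notin\{j,y\}}(1-\rho_i)\frac{\rho_i}{1-\rho_i}\le2.$$

Multiply by $p_y(1-r_y)^k$ and sum over $y$. □

Now let $r$ be stationary, and set

$$Z=\sum_i\sqrt{p_ih_i},\qquad\tau_i=\frac{\sqrt{p_ib_i}}Z,\qquad U=\frac u{Z^2}=\sum_i(t_i^2-\tau_i^2).$$

Since $h_i\ge1$,

$$0\le t_i^2-\tau_i^2\le(1-r_i)^k\,t_i^2. \tag{6}$$

Insert Lemma A.1 into $F_i(r)=0$, drop the nonnegative terms $e_{ij}$, and bound the terms $e_{ji}$. This gives

$$\sum_{j=1}^n\frac{\tau_i^2r_j^2-\tau_j^2r_i^2}{r_i+r_j}\le2Ur_i\qquad\text{for every }i. \tag{7}$$

The added term $j=i$ is zero. The next section uses only (6) and (7).

### A.3 Proof of Theorem 4.1(a)

**Lemma A.2.** *Every stationary law satisfies $\mathrm{TV}(r,t)\le3\sqrt{nU}$. If $\theta\le1/9$ and $x=1-\max_ir_i$, then*

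$$U\le\min\Big\{\frac{6n}{k^2},\ \frac{12x}k\Big\}.$$

*Proof.* **Step 1: an energy estimate.** Put $v_i=\tau_i/r_i$ and $\kappa_{ij}=r_i^2r_j^2/(r_i+r_j)$. Note that $\sum_jr_jv_j=\sum_j\tau_j\le1$. The left side of (7) is $\sum_j\kappa_{ij}(v_i^2-v_j^2)$. Multiply by $v_i$, sum over $i$ and symmetrize:

$$\sum_{i<j}\kappa_{ij}(v_i+v_j)(v_i-v_j)^2\le2U. \tag{8}$$

Let $\xi_i=(\tau_i-r_i)_+=r_i(v_i-1)_+$. We have $(v_i-1)_+\le\sum_jr_j(v_i-v_j)_+$ and $\sum_j(r_i+r_j)=1+nr_i$. By Cauchy–Schwarz,

$$\frac{\xi_i^2}{1+nr_i}\le\sum_j\kappa_{ij}(v_i-v_j)_+^2.$$

Sum over those $i$ with $\xi_i>0$. They have $v_i>1$, and each unordered pair contributes at most once, so (8) gives

$$\sum_i\frac{\xi_i^2}{1+nr_i}\le2U. \tag{9}$$

Since $\sum_i(1+nr_i)=2n$, Cauchy–Schwarz gives $\sum_i\xi_i\le2\sqrt{nU}$. Also $(t_i-\tau_i)^2\le t_i^2-\tau_i^2$, so $\sum_i(t_i-\tau_i)\le\sqrt{nU}$. Therefore

$$\mathrm{TV}(r,t)=\sum_i(t_i-r_i)_+\le3\sqrt{nU}.$$

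**Step 2: the uncovered mass cannot sustain itself.** Put $\ell_i=\sum_jr_j^2/(r_i+r_j)$. By Cauchy–Schwarz, $\ell_i\ge1/(1+nr_i)$. In (7), use

$$\tau_j^2\le2r_j^2+2\xi_j^2,\qquad\frac{r_i}{r_i+r_j}\le\frac{1+nr_i}{1+nr_j},$$

and then (9). The result is

$$\tau_i^2\ell_i\le2r_i^2\ell_i+4Ur_i(1+nr_i)+2Ur_i.$$

Dividing by $\ell_i$ yields

$$\tau_i^2\le2r_i^2+6Ur_i(1+nr_i)^2. \tag{10}$$

Let $g_i=(1-r_i)^{-k}-1$. Rearranging (6) gives $t_i^2-\tau_i^2\le\tau_i^2/g_i$. With $c=kr_i$ and $\theta\le1/9$,

$$g_i\ge e^c-1\ge c+\frac{c^2}2+\frac{c^3}6\ge\max\{c(1+\theta c)^2,\ c^2\}.$$

In particular, $r_i(1+nr_i)^2\le g_i/k$. Divide (10) by $g_i$ and sum over $i$:

$$U\le2\sum_i\frac{r_i^2}{g_i}+6\theta U,\qquad\text{so}\qquad U\le6\sum_i\frac{r_i^2}{g_i}.$$

The bound $g_i\ge k^2r_i^2$ now gives $U\le6n/k^2$. Bernoulli's inequality gives $g_i\ge kr_i/(1-r_i)$, and $\sum_ir_i(1-r_i)\le2x$. Hence also $U\le12x/k$. □

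If $\theta\le1/9$, the lemma gives $\mathrm{TV}(r,t)\le3\sqrt6\,\theta\le9\theta$. Otherwise $9\theta>1$ and there is nothing to prove. This establishes part (a).

### A.4 Proof of Theorem 4.1(b)

We may assume $\theta\le1/30$. Let $r$ be stationary, label its largest entry $r_1$, and put $x=1-r_1$. By Cauchy–Schwarz and (5), $Z^2\le\sum_ih_i\le1/x+2n$. The two bounds of Lemma A.2 give

$$u=Z^2U\le\frac{12}k+12\theta^2\le6\theta+12\theta^2<\frac12. \tag{11}$$

**Lemma A.3.** *Under these assumptions, $h_i-1\le16r_i/(Bx)$ for every $i$.*

*Proof.* Let $L=\lfloor K/2\rfloor$. Both $L$ and $K-L$ are at least $k/2$. By (11) and $1-\sqrt q\ge(1-q)/2$, the first $K-L$ slots of a bank contain $Y$ with probability at least $(1-u)/2\ge1/4$.

On that event $V=K-m_Y$, which is at least the number of the last $L$ slots that differ from $Y$. Given $Y$ and the first slots, that number is $\mathrm{Bin}(L,1-r_Y)$, and $1-r_Y\ge x$. Hence

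$$\Pr(V\ge v)\ge\tfrac14\Pr(\mathrm{Bin}(L,x)\ge v)\qquad(v\ge1).$$

Reweight the law of $(V_2,\dots,V_B)$ by the probability density $1/(\eta(K)(K+T))$, and write $\tilde{\mathbb E}$ for the new expectation. Changing one $V_b$ within $[0,K]$ changes this density by a factor of at most two. The same is true after averaging over the later counts. So the new conditional law of $V_b$, given the earlier counts, has density at least $1/2$ with respect to the original law of $V$.

Its conditional tail at each $v\ge1$ is therefore at least $\frac18\Pr(\mathrm{Bin}(L,x)\ge v)$. Coupling the counts one at a time shows that, under the new law, $T$ stochastically dominates $\mathrm{Bin}(JL,x)$ with $J\sim\mathrm{Bin}(B-1,1/8)$.

The count $M_i$ remains independent of $T$. The binomial size-bias identity gives

$$h_i-1=\tilde{\mathbb E}\frac{M_i}{K-M_i+T}=kr_i\,\tilde{\mathbb E}\frac1{1+X+T},$$

where $X\sim\mathrm{Bin}(k-1,1-r_i)$ is independent of $T$. Since $1-r_i\ge x$, two applications of (4) yield

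$$h_i-1\le\frac{kr_i}x\,\mathbb E\frac1{k+JL}\le\frac{2r_i}x\,\mathbb E\frac1{1+J}\le\frac{16r_i}{Bx}.\qquad\square$$

Let $S=\{i:t_i>s_i\}$. Since $t_is_j/(t_js_i)=\sqrt{h_i/h_j}\le\sqrt{h_i}$,

$$\mathrm{TV}(t,s)=\sum_{i\in S,\,j\notin S}(t_is_j-t_js_i)\le\max_i\,(1-t_i)(\sqrt{h_i}-1).$$

We use $\sqrt h-1\le\min\{(h-1)/2,\sqrt{h-1}\}$ for $h\ge1$. For $i\ne1$ we have $r_i\le x$, so the $i$th term is at most $8/B$. For $i=1$, Lemma A.2 gives $1-t_1\le x+3\sqrt{12\theta x}$, so the term is at most

$$x\cdot\frac8{Bx}+3\sqrt{12\theta x}\cdot\frac4{\sqrt{Bx}}\le\frac8B+42\sqrt{\frac\theta B}\le21\theta+\frac{29}B.$$

Adding $\mathrm{TV}(r,t)\le9\theta$ completes the proof of Theorem 4.1. □

### A.5 Proof of Theorem 4.2

Let outcome 1 be the hub and put $N=n-1$. Take $p\propto(1,\beta^2,\dots,\beta^2)$ with $0<N\beta\le1/8$, so that $s_1=1/(1+N\beta)$. Let $r$ be any stationary law. Since $e_{j1}=0$ and $e_{1j}\ge0$, the equation $F_1=0$ gives

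$$b_1\sum_{j\ge2}\frac{r_j^2}{r_1+r_j}\le\beta^2r_1^2\sum_{j\ge2}\frac{b_j}{r_1+r_j}. \tag{12}$$

We have $b_1\ge1-(1-r_1)^k\ge r_1$. By Cauchy–Schwarz, the left side of (12) is thus at least $r_1(1-r_1)^2/N$. We also have $b_j\le1/(1-r_j)$ and $(1-r_j)(r_1+r_j)\ge r_1$, so the right side is at most $N\beta^2r_1$. Hence $1-r_1\le N\beta\le1/8$.

Put $\rho_j=r_j/r_1$ and $R=\sum_{j\ge2}\rho_j\le1/7$. Then (12) becomes

$$\sum_{j\ge2}\frac{\rho_j^2}{1+\rho_j}\le\beta^2\sum_{j\ge2}\frac{b_j/b_1}{1+\rho_j}. \tag{13}$$

Whenever $R\le N\beta$,

$$\mathrm{TV}(r,s)\ge\frac1{1+R}-\frac1{1+N\beta}\ge\frac34(N\beta-R). \tag{14}$$

**The candidate term.** Choose $\beta=1/(8\max\{N,k\})$. For $j\ge2$, (5) and Bernoulli's inequality give

$$b_j\le\frac{r_j}{1-r_j}+kr_j\le3kr_j,$$

so $b_j/b_1\le3k\rho_j$. By (13) and Cauchy–Schwarz, $R^2/(N+R)\le3k\beta^2R$. Therefore $R\le\frac38\beta\cdot\frac87N\le N\beta/2$. Since $N\ge n/2$, (14) gives

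$$\mathrm{TV}(r,s)\ge\tfrac38N\beta\ge\tfrac3{128}\min\{1,\theta\}.$$

**The batch term.** Choose $\beta=1/(8N)$. Each $V_b\le k$ and $\epsilon\le1$, so $k+T\le2Bk$. For $0\le m<k$,

$$w(m+1)-w(m)=\frac1{\eta(K)}\,\mathbb E\frac1{(k-m+T)(K-m+T)}\ge\frac{w(m)}{2Bk}\ge\frac1{2Bk}.$$

For $j\ge2$, couple $M_1\ge M_j$. Then

$$b_1-b_j\ge h_1-h_j\ge\frac{r_1-r_j}{2B}\ge\frac3{8B}.$$

Since $b_j\le8/7$, it follows that $b_j/b_1\le64B/(64B+21)\le1-1/(5B)$.

Put $c=\beta^2(1-1/(5B))$. By (13), $\sum_{j\ge2}\psi(\rho_j)\le0$ for the convex function

$$\psi(\rho)=\frac{\rho^2-c}{1+\rho}=\rho-1+\frac{1-c}{1+\rho}.$$

Jensen's inequality gives $R\le N\sqrt c\le N\beta(1-1/(10B))$. By (14), $\mathrm{TV}(r,s)\ge3/(320B)$.

The larger of the two lower bounds is at least $\frac3{448}(\min\{1,\theta\}+1/B)$. Choosing the corresponding $\beta$ proves the theorem. □

### A.6 Proof of Proposition 4.3

**Limits have full support.** Take stationary laws with $K\to\infty$. Pass to a subsequence that converges to some $\bar r$ and has its largest entry at a fixed index, say 1. Put $x=1-r_1$. By (5), $1\le h_i\le1/x$, so $t_i\ge\sqrt{p_ix/n}$ for all $i$.

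For large $K$, Lemma A.2 gives $t_2\le x+3\sqrt{12\theta x}$. Hence $\sqrt{p_2/n}\le\sqrt x+3\sqrt{12\theta}$, and $x$ stays away from zero. So does every $t_i$. By Theorem 4.1(a), $\bar r$ has full support.

**Limits solve (3).** Each context is now covered with probability tending to one. By the law of large numbers,

$$\frac{K-M_i+T}K\ \longrightarrow\ 1-\bar r_i+\sum_{b=2}^B(1-\bar r_{Y_b})\qquad\text{in distribution}.$$

The reciprocal of the left side is at most $K$. By Hoeffding's inequality, it exceeds $2/(1-r_i)$ with probability exponentially small in $K$. It is therefore uniformly integrable, and $K\eta(K)h_i\to H_i(\bar r)$. Theorem 4.1(a) shows that $\bar r$ solves (3). In particular, a solution exists.

**The solution is unique.** We use a contraction argument in Hilbert's projective metric, in the manner of Birkhoff (1957). Let $r,r'$ be two solutions, and let $\lambda_+$ and $\lambda_-$ be the largest and smallest ratios $r_i/r'_i$. Since $1-r_i=\sum_{j\ne i}r_j$, every ratio $(1-r_i)/(1-r'_i)$ lies in $[\lambda_-,\lambda_+]$. Hence $H_i(r)/H_i(r')\in[1/\lambda_+,1/\lambda_-]$.

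Equation (3) then gives $(\lambda_+/\lambda_-)^2\le\lambda_+/\lambda_-$, so $r=r'$. All subsequential limits agree, which proves convergence.

**Recovery.** A uniform $p$ solves (3) by symmetry. Conversely, $r^{(B)}=p$ requires $H_i(p)/p_i$ to be constant in $i$. We use the comparison of denominators from Anonymous (2027, Section A.5). If $n\ge3$ and $p_i<p_j$, then for every $c\ge0$,

$$p_j(1-p_j+c)-p_i(1-p_i+c)=(p_j-p_i)(1-p_i-p_j+c)>0.$$

Taking reciprocals and expectations gives $H_i(p)/p_i>H_j(p)/p_j$. □

## B PROOFS FOR FIXED BANK LAWS

We prove Theorem 4.5. Recovery of $p$ is equivalent to $F(p)=0$. For fixed $B$, each $F_i(p)$ is a rational function of $p$. Recovery therefore holds either for all $p$ or only on a null set.

**Coverage fails.** Some bank of positive probability then has a winner $i$ and a loser $j$ for an outcome $y$ outside the bank. Let $p$ tend to the uniform law on the outcomes other than $i$. The weight $A_{ij}$ stays bounded away from zero, while all weights are at most one. Every negative term of $F_i(p)$ in (2) tends to zero. Hence $\liminf F_i(p)>0$, and recovery holds only on a null set.

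**Coverage holds.** The winner of every valid query is then $Y$, so $A_{ij}=Bp_i\sum_{v\ge1}\alpha_{ij}(v)\eta(v)$. Consequently,

$$\frac{F_i(p)}{Bp_i}=\sum_{l\ne i}\frac{p_l}{p_i+p_l}D_{il}(p),\qquad D_{il}(p)=\sum_{v\ge1}\big(\alpha_{il}(v)-\alpha_{li}(v)\big)\eta(v). \tag{15}$$

Each $D_{il}$ is a polynomial in $p$. Under matching, all of them vanish, so every $p$ is recovered at every $B$.

Suppose instead that matching fails for a pair $i,j$. Let $\bar p$ be uniform on the other $n-2$ outcomes, and suppose that $F_i$ vanishes identically. In (15), let $p\to\bar p$ with $p_j/(p_i+p_j)=\lambda$ held fixed. We obtain

$$\lambda D_{ij}(\bar p)+\sum_{l\ne i,j}D_{il}(\bar p)=0\qquad\text{for all }\lambda\in(0,1),$$

so $D_{ij}(\bar p)=0$. It remains to exclude this for large $B$.

Let $\gamma(\zeta)=\mathbb E\,\zeta^V$ when $Y\sim\bar p$. Connectivity gives $\Pr(V>0)>0$, so $\gamma$ is strictly increasing on $[0,1]$. The identity $1/c=\int_0^1\zeta^{c-1}d\zeta$ gives

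$$D_{ij}(\bar p)=\int_0^1\zeta^\epsilon P(\zeta)\,\gamma(\zeta)^{B-1}d\zeta,\qquad P(\zeta)=\sum_{v\ge1}\big(\alpha_{ij}(v)-\alpha_{ji}(v)\big)\zeta^{v-1}.$$

The polynomial $P$ is nonzero, so it has a constant strict sign on some interval $(\zeta_0,1)$ with $0<\zeta_0<1$. Fix $\zeta_1\in(\zeta_0,1)$.

The integral over $[\zeta_0,1]$ has absolute value at least $c_1\gamma(\zeta_1)^{B-1}$. The integral over $[0,\zeta_0]$ has absolute value at most $c_0\gamma(\zeta_0)^{B-1}$. Here $c_0,c_1>0$ do not depend on $B$. Since $\gamma(\zeta_1)>\gamma(\zeta_0)$, we conclude that $D_{ij}(\bar p)\ne0$ for all sufficiently large $B$. For those $B$, recovery holds only on a null set. □
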